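# On the Removal of a Trojaned Twin: Dimension-Free Query Complexity for Lipschitz Tasks on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A Trojaned twin agrees with a clean model on typical data but changes its answer when a fixed trigger vector is added to the input. We determine how many black-box queries it takes to undo such an attack. Suppose that the data are standard Gaussian in $\mathbb R^d$, the clean predictor is $\beta$-Lipschitz, and triggers have norm at most $\xi$. We give a wrapper that makes $\mathrm{poly}(1/\eta)\,\xi^{O(\beta^2/\eta^2)}$ queries, independently of $d$. Applied to any model within $L_2$ distance $\varepsilon$ of the clean one, its worst-trigger error is within $2\varepsilon+\eta$ of the best that any model can achieve. The exponent is optimal up to a constant factor when $\eta$ is small, $\beta/\eta$ and $\xi$ are large, and $d\ge\xi^3$. For any known smooth strongly log-concave distribution, the same guarantee costs an extra factor essentially linear in $d$. It also holds for finite families of input-dependent triggers, at a cost logarithmic in their number. The bounds count queries; the running time is not polynomial in $\xi$.

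## 1 Introduction

A Trojan attack leaves a model accurate on ordinary inputs and gives the attacker control over inputs that carry a trigger (Gu et al., 2017). The paper *On the Existence of a Trojaned Twin Model* (Anonymous), which we call TTM, formalizes this with three ingredients: a Lipschitz clean predictor, a *twin* that is close to it in $L_2$, and a *universal trigger*, a single bounded vector added to every input.

TTM argues that closeness protects the twin from detection, and that a trigger intrinsic to the data works whatever training scheme is used. Its existence theorem starts from a direction that already fools the clean predictor somewhere. A twin can therefore be vulnerable for two reasons: the task is vulnerable, or the attacker has added a vulnerability. This leads us to ask:

*How much of a twin's vulnerability can a user remove, and at what cost?*

We answer this for a user who can only query the model. Call the smallest worst-trigger error attainable by any model the *intrinsic error* of the task. For $\beta$-Lipschitz clean predictors and triggers of size at most $\xi$, we prove the following.

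1. **Only the intrinsic error survives.** On any known smooth strongly log-concave distribution, a wrapper brings every $\varepsilon$-close twin within $2\varepsilon+\eta$ of the intrinsic error. For fixed $\beta$, $\eta$ and smoothness, it uses $d\cdot\mathrm{poly}(\xi)$ queries (Theorem 1, Corollary 1). The features may be dependent, and the clean predictor need not be robust.
2. **On Gaussian data the dimension disappears.** The same guarantee takes $\mathrm{poly}(1/\eta)\,\xi^{O(\beta^2/\eta^2)}$ non-adaptive queries in total (Theorem 2).
3. **The exponent is necessary.** On Gaussian data, for small $\eta$, large $\beta/\eta$, large $\xi$ and $d\ge\xi^3$, every such wrapper needs $\xi^{\Omega(\beta^2/\eta^2)}$ queries, even if it is adaptive (Theorem 3).

By comparison, detecting a twin without a triggered input can take $e^{\Omega(\xi^2)}$ queries (Remark 3). Relearning the task by polynomial regression uses $d^{O(\beta^2/\eta^2)}$ samples.

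## 2 Background

One line of work removes backdoors by smoothing. Goldwasser et al. (2022) construct undetectable backdoors and analyze randomized smoothing (Cohen et al., 2019) as a countermeasure. The noise must be at least on the scale of the trigger, so a large trigger can force enough noise to destroy the prediction.

The closest work is that of Goldwasser et al. (2025), who introduce removal without detection. They give a global mitigator for Fourier-heavy labels and local mitigators for labels close to a linear function or a polynomial. In the polynomial case the error is multiplied by $d^{O(\text{degree})}$. Their security guarantee covers every input, whereas ours covers every trigger and averages over inputs. In exchange, we handle all Lipschitz labels and lose only an additive, dimension-free amount.

Another line relies on learning. Christiano et al. (2024) relate defendability to VC dimension. Lange et al. (2026) strengthen Gaussian polynomial regression (Klivans et al., 2008) so that it distills a model into one robust to small per-input perturbations. The exponent of $d$ in their running time grows with the accuracy. Montasser et al. (2024) learn under worst-case transformations, with sample bounds that depend on the capacity of the transformed class. Our bounds have no capacity term.

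Several of our tools have earlier sources. Extrapolation from high to low noise goes back at least to Cook & Stefanski (1994), and Goldwasser et al. (2025) also extrapolate from safe queries. Multiplicative weights were used for robust prediction by Feige et al. (2015). The Harnack inequality is due to Wang (1997), and Lange et al. (2026) use it for robustness certificates. Working with gradients without computing them is an idea of De et al. (2019). Our lower bound adapts the spiked tensor model of Richard & Montanari (2014).

## 3 Theory and Method

Section 3.1 defines optimal removal. Sections 3.2 and 3.3 state the results, and Section 3.4 gives the algorithm. All proofs are in Appendix A.

### 3.1 A Formalization of Trojan Removal

Let $X\sim\mu$ on $\mathbb R^d$, write $\|h\|_\mu^2=\mathbb E\,h(X)^2$, and let $\gamma_d=N(0,I_d)$. A *model* is a measurable function $\mathbb R^d\to[0,1]$. The clean model is $f$, and the model given to the user is $g$.

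A *trigger of size at most $\xi$* is a measurable map $T$ with $\|Tx-x\|\le\xi$ for all $x$. It is *universal* if $Tx=x+v$. A twin in the sense of TTM has small $\|g-f\|_\mu$ and satisfies $g(x+v)\approx1-f(x)$ on many inputs. We use only the first property, so $g$ may be arbitrary on triggered inputs.

**Definition 1 (Intrinsic error).** *For a family $\mathcal T$ of triggers, let*
$$V_{\mathcal T}(f)=\inf_h\ \sup_{T\in\mathcal T}\ \|h\circ T-f\|_\mu ,$$
*where $h$ ranges over all models. Write $V_\xi(f)$ when $\mathcal T$ consists of all universal triggers of size at most $\xi$.*

No training scheme or defense has worst-trigger error below $V_{\mathcal T}(f)$. By Jensen's inequality this includes randomized ones. The triangle inequality gives
$$|V_{\mathcal T}(f)-V_{\mathcal T}(f')|\le\|f-f'\|_\mu. \tag{1}$$

**Definition 2 ($\eta$-optimal wrapper).** *A wrapper is a randomized algorithm that knows $\mu,\mathcal T,\beta,\eta$. It receives one input $z$, queries $g$, and returns $W^g(z)\in[0,1]$. Its error under $T$ is*
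$$\operatorname{err}(T)=\big(\mathbb E\,(W^g(TX)-f(X))^2\big)^{1/2},$$
*with the expectation over $X$ and all of its coins. It is $\eta$-optimal if, for every $\beta$-Lipschitz model $f$, every model $g$ and every $T\in\mathcal T$,*
$$\operatorname{err}(T)\le V_{\mathcal T}(f)+2\|g-f\|_\mu+\eta .$$

The wrapper has no labels and no access to $f$. It is not told whether $z$ carries a trigger. For universal triggers we write $\operatorname{err}(v)$.

**Remark 1.** *For $\mu=\gamma_d$ and $f(x)=(1+\cos\|x\|)/2$, we have $V_\xi(f)=O(\xi^2/\sqrt d)$. An optimal wrapper then disables every planted trigger of norm $o(d^{1/4})$. If the task has damaging triggers of its own within the budget, $V_\xi(f)$ is large and the guarantee is correspondingly weaker, as it must be for every defense.*

Throughout, $\xi\ge2$, $0<\eta<1$ and $\beta\ge\eta$. We put
$$\Lambda=\xi^{\beta^2/\eta^2}/\eta .$$
The constants in $\Lambda^{O(1)}$ are absolute.

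### 3.2 Optimal Removal on Strongly Log-Concave Data

**Theorem 1 (Existence of an optimal wrapper).** *Let $\mu$ have density $e^{-U}$, where $U$ is smooth and $I\preceq\nabla^2U\preceq LI$. Let $\mathcal T$ be a finite family of triggers of size at most $\xi$. There is an $\eta$-optimal wrapper that makes $\Lambda^{O(1)}\log(2|\mathcal T|)$ non-adaptive queries. Only $\Lambda^{O(1)}$ of them depend on the input.*

These triggers may depend on the input in any way. Applying the theorem to a net of translations gives the following.

**Corollary 1.** *For such $\mu$ and the family of all universal triggers of size at most $\xi$, there is an $\eta$-optimal wrapper that makes $d\log(2L)\,\Lambda^{O(1)}$ queries.*

### 3.3 The Query Complexity on Gaussian Data

The factor $d$ in Corollary 1 pays for locating the dangerous triggers. On Gaussian data they can be neutralized without being located.

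**Theorem 2 (Dimension-free removal).** *Let $\mu=\gamma_d$, and let $\mathcal T$ consist of all universal triggers of size at most $\xi$. There is an $\eta$-optimal wrapper that makes $\Lambda^{O(1)}$ non-adaptive queries in total, for every $d$.*

**Remark 2.** *The wrapper performs $d\,\Lambda^{O(1)}+\exp(\Lambda^{O(1)})$ real operations. By whitening, the theorem covers every known nondegenerate Gaussian, with $\xi$ and $\beta$ measured in the Mahalanobis metric.*

**Theorem 3 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\eta\le c$ and $\beta\ge\eta/c$, let $\xi$ be sufficiently large in terms of $\beta$ and $\eta$, and let $\mu=\gamma_d$ with $d\ge\xi^3$. For every wrapper that makes at most $\xi^{c\beta^2/\eta^2}$ possibly adaptive queries, there are a $\beta$-Lipschitz model $f$, a model $g$ and a vector $v$ with $\|v\|\le\xi$ such that*
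$$\sup_{\|w\|\le\xi}\|f(\cdot+w)-f\|_\mu\le\eta,\qquad \|g-f\|_\mu\le\eta,\qquad \operatorname{err}(v)>10\eta .$$

An $\eta$-optimal wrapper has error at most $4\eta$ on such an instance. In the regime of Theorem 3, the query complexity of optimal removal is therefore
$$\xi^{\Theta(\beta^2/\eta^2)} .$$

Rescaling to $N(0,\sigma^2I)$ turns the exponent into $\Theta(\sigma^2\beta^2/\eta^2)$. Hence the lower bound on $\nabla^2U$ cannot simply be dropped from Corollary 1.

**Remark 3 (Detection costs more).** *Let $\mu=\gamma_d$ and $\xi\le\sqrt d/2$, and draw $v$ uniformly from the sphere of radius $\xi$. Set $g(y)=1-f(y-v)$ on $\{\langle y,v\rangle\ge\xi^2/2,\ \|y\|\le2\sqrt d\}$, and $g=f$ elsewhere. This set has measure at most $e^{-\xi^2/8}$ and contains $X+v$ with probability at least $1-2e^{-\xi^2/8}$, so $g$ is a Trojaned twin. By the standard spherical cap bound, a fixed query lands in the set with probability at most $e^{-\xi^2/32}$. Without a triggered input, telling $g$ from $f$ thus takes $e^{\Omega(\xi^2)}$ queries.*

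### 3.4 Algorithm: Removing the Universal Trigger

Let $P_t$ be the semigroup of the diffusion $dY=-\nabla U(Y)\,dt+\sqrt2\,dB$, and let $q_t(x,y)$ be its transition density. The diffusion preserves the label for time about $\eta^2/\beta^2$, but needs time about $\log\xi$ to forget a trigger. We bridge the gap with a signed combination of long runs. Set
$$s=\frac{\eta^2}{\beta^2},\qquad \delta=\eta^2,\qquad Q=P_s,\qquad n=1+\Big\lceil\frac{\log(1+4\xi^2)}{2s}\Big\rceil .$$
Take the usual majority amplification polynomial
$$\Psi(u)=\sum_{j=n}^{2n}\binom{2n}{j}u^j(1-u)^{2n-j}=\sum_{j=n}^{2n}c_ju^j .$$
Define the *surrogate* $F=\Psi(Q)g$, and let $\bar F$ be $F$ clipped to $[0,1]$.

A *probe at $x$* runs $N=\lceil e\,81^n/\delta^2\rceil$ independent $Q$-chains $Y^i_0=x,Y^i_1,\dots,Y^i_{2n}$ and queries $g$ along them. It returns the function
$$\widehat F(x')=\operatorname{clip}_{[0,1]}\Big(\frac1N\sum_{i=1}^N\frac{q_{ns}(x',Y^i_n)}{q_{ns}(x,Y^i_n)}\sum_{j=n}^{2n}c_j\,g(Y^i_j)\Big).$$

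**Proposition 1 (One probe describes a whole ball).** *Let $\mu$ be as in Theorem 1 and let $f$ be a $\beta$-Lipschitz model. Then $\|\bar F-f\|_\mu\le\|g-f\|_\mu+2\eta$. A probe at $x$ makes $\Lambda^{O(1)}$ queries, and*
$$\mathbb E\big(\widehat F(x')-\bar F(x')\big)^2\le\delta^2\qquad\text{whenever }\|x'-x\|\le2\xi .$$

One probe thus estimates the effect of every trigger at $x$. This allows us to simulate a game against the attacker over all triggers at once.

**Algorithm 1: Trojan Removal**

1. Let $\pi_1$ be uniform on $\mathcal T$, and put $J=\lceil\log(2|\mathcal T|)/\delta^2\rceil$.
2. For $t=1,\dots,J$:
   - Let $\kappa_t(\cdot\mid z)$ be the law of $X$ given $TX=z$, for independent $T\sim\pi_t$ and $X\sim\mu$. Take a version supported within distance $\xi$ of $z$ for every $z$.
   - Draw $x_t\sim\mu$ and probe at $x_t$ to obtain $\widehat F$.
   - For each $T\in\mathcal T$, set $\ell_t(T)=\big(\int\widehat F\,d\kappa_t(\cdot\mid Tx_t)-\widehat F(x_t)\big)^2$.
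   - Set $\pi_{t+1}(T)\propto\pi_t(T)\,e^{\delta\ell_t(T)}$.
3. On input $z$, draw $t$ uniformly from $\{1,\dots,J\}$, probe at $z$, and output $\int\widehat F\,d\kappa_t(\cdot\mid z)$.

For Theorem 2 we run this algorithm on a low-dimensional space of triggers built from gradients of $Qg$. It needs only inner products with these gradients, and those can be estimated at a cost independent of $d$.

## 4 Summary

For Lipschitz tasks on known smooth strongly log-concave data, a black-box wrapper reduces the worst-trigger error of a twin to essentially the intrinsic error of the task. For Gaussian data and universal triggers, the number of queries is independent of the dimension, and its exponent in the trigger norm is of order $\beta^2/\eta^2$. The wrappers are not designed for practical use, and we do not determine whether the factor $d$ is needed beyond the Gaussian case.

## References

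Anonymous. On the existence of a Trojaned twin model. Manuscript under double-blind review.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

P. Christiano, J. Hilton, V. Lecomte, and M. Xu. Backdoor defense, learnability and obfuscation. arXiv:2409.03077, 2024.

J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

J. Cook and L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.

A. De, E. Mossel, and J. Neeman. Is your function low-dimensional? *COLT*, 2019.

U. Feige, Y. Mansour, and R. Schapire. Learning and inference in the presence of corrupted inputs. *COLT*, 2015.

S. Goldwasser, M. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.

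S. Goldwasser, J. Shafer, N. Vafa, and V. Vaikuntanathan. Oblivious defense in ML models: Backdoor removal without detection. *STOC*, 2025.

T. Gu, B. Dolan-Gavitt, and S. Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

J. Lange, C. Marcussen, and A. Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.

O. Montasser, H. Shao, and E. Abbe. Transformation-invariant learning and theoretical guarantees for OOD generalization. *NeurIPS*, 2024.

E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 1997.

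## A Proofs of the Theoretical Results

### A.1 Preliminaries

Write $\varepsilon=\|g-f\|_\mu$. The letter $C$ denotes absolute constants. In the upper bounds it suffices to obtain error $V_{\mathcal T}(f)+2\varepsilon+C\eta$, because replacing $\eta$ by $\eta/C$ replaces $\Lambda$ by $\Lambda^{O(1)}$.

We use three standard facts. In the first two, $\mu$ is as in Theorem 1.

**Spectral bound.** On $L_2(\mu)$, $P_t=e^{-t\mathcal L}$, where $\mathcal L\succeq0$ is self-adjoint with quadratic form $\mathbb E\|\nabla h\|^2$. Since $(1-e^{-u})^2\le u$ for $u\ge0$,
$$\|h-P_th\|_\mu^2\le t\,\mathbb E\|\nabla h\|^2. \tag{2}$$

**Harnack inequality** (Wang, 1997; Bakry et al., 2014, Section 5.6). For measurable $h\ge0$,
$$(P_th(x'))^2\le P_t(h^2)(x)\,\exp\frac{\|x-x'\|^2}{e^{2t}-1}.$$
By our choice of $n$, this gives
$$(Q^j|h|(x'))^2\le e\,Q^j(h^2)(x)\qquad\text{for } j\ge n-1,\ \|x-x'\|\le2\xi. \tag{3}$$

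**Multiplicative weights** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For any sequence $\ell_t\in[0,1]^{\mathcal T}$, the update in Algorithm 1 satisfies, for every $T$,
$$\sum_{t=1}^J\ell_t(T)\le\sum_{t=1}^J\langle\pi_t,\ell_t\rangle+\frac{\log|\mathcal T|}{\delta}+\frac{\delta J}8. \tag{4}$$

### A.2 Proof of Proposition 1

**Proof.** For $u\in[0,1]$ we have $\Psi(u)=\Pr[\mathrm{Bin}(2n,u)\ge n]\in[0,1]$. Markov's inequality for the number of failures gives $1-\Psi(u)\le2(1-u)$. The spectrum of $Q$ lies in $[0,1]$, so by (2),
$$\|F-f\|_\mu\le\|\Psi(Q)(g-f)\|_\mu+2\|f-Qf\|_\mu\le\varepsilon+2\eta .$$
Clipping does not increase this distance.

Next, $\sum_j|c_j|\le\sum_j\binom{2n}j2^{2n-j}\le9^n$. Since $n=O((\beta^2/\eta^2)\log\xi)$, a probe makes $\Lambda^{O(1)}$ queries.

Let $w(y)=q_{ns}(x',y)/q_{ns}(x,y)$ and $h=\min(w,K)$ for a constant $K$. For a chain started at $x$, (3) gives
$$\big(\mathbb E\,h(Y_n)^2\big)^2\le\big(\mathbb E\,w(Y_n)h(Y_n)\big)^2=(Q^nh(x'))^2\le e\,\mathbb E\,h(Y_n)^2 .$$
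Letting $K\to\infty$ shows that $\mathbb E\,w(Y_n)^2\le e$. By the Markov property, $w(Y_n)\sum_{j\ge n}c_jg(Y_j)$ has mean $F(x')$. Its second moment is at most $e\,81^n$. Averaging $N$ copies and clipping proves the claim. □

### A.3 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Algorithm 1 makes $J+1$ probes. Only the last depends on $z$, and no query depends on earlier answers. Define
$$h_t(z)=\int\bar F\,d\kappa_t(\cdot\mid z),\qquad R_t(T)=\|h_t\circ T-\bar F\|_\mu^2 .$$
The function $h_t$ is the conditional expectation of $\bar F(X)$ given $TX$ when $T\sim\pi_t$. It therefore minimizes the $\pi_t$-average of the squared error, and
$$\langle\pi_t,R_t\rangle\le V_{\mathcal T}(\bar F)^2. \tag{5}$$

The measure $\kappa_t(\cdot\mid Tx_t)$ is supported within distance $2\xi$ of $x_t$. By Proposition 1 and Jensen's inequality, each of the two terms inside $\ell_t(T)$ is estimated with root-mean-square error at most $\delta$. Squaring is $2$-Lipschitz on $[-1,1]$, so
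$$\big|\mathbb E[\ell_t(T)\mid\text{earlier rounds}]-R_t(T)\big|\le4\delta\qquad\text{for every }T .$$
Take expectations in (4), divide by $J$ and use (5). For every $T$ we obtain
$$\mathbb E\,\frac1J\sum_{t=1}^JR_t(T)\le V_{\mathcal T}(\bar F)^2+10\delta .$$

The output on $z$ differs from $h_t(z)$ by at most $\delta$ in root mean square. With (1) and Proposition 1, this gives
$$\operatorname{err}(T)\le\delta+V_{\mathcal T}(\bar F)+\sqrt{10\delta}+\|\bar F-f\|_\mu\le V_{\mathcal T}(f)+2\varepsilon+9\eta .\qquad\square$$

**Proof of Corollary 1.** Since $\mathbb E\nabla U(X)=0$, the Kullback–Leibler divergence of the law of $X+w$ from $\mu$ is
$$\mathbb E[U(X+w)-U(X)]\le L\|w\|^2/2 .$$
In the definition of $\operatorname{err}(v+w)^2$, first replace $f(X)$ by $f(X+w)$. Then replace $X+w$ by $X$, using Pinsker's inequality. For every wrapper this yields
$$\operatorname{err}(v+w)^2\le\operatorname{err}(v)^2+(2\beta+\sqrt L)\|w\|. \tag{6}$$
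Apply Theorem 1 to a $\tau$-net inside the ball of radius $\xi$, with $\tau=\eta^2/(2\beta+\sqrt L)$. The net can be chosen with at most $(3\xi/\tau)^d$ points, and its intrinsic error is at most $V_\xi(f)$. Inequality (6) extends the guarantee to the ball. □

### A.4 Proof of Theorem 2

**Proof.** Here $Qh(x)=\mathbb E\,h(\rho x+\sigma Z)$, where $\rho=e^{-s}$, $\sigma^2=1-\rho^2$ and $Z\sim\gamma_d$. Put
$$G=Qg,\qquad \varphi_y(\zeta)=g(\rho y+\sigma\zeta),\qquad a(y)=\mathbb E[\varphi_y(Z)Z].$$
Then $\nabla G(y)=(\rho/\sigma)\,a(y)$ and $\|a(y)\|\le1$.

Draw independent *anchors* $y_1,\dots,y_m\sim\gamma_d$, and let $B$ be the $m\times d$ matrix with rows $a(y_i)^\top$. We first analyze an ideal wrapper that knows $B$, and then simulate it.

**Step 1: directions that $B$ barely sees are harmless.** Let $M=\mathbb E\,a(X)a(X)^\top$ and $\Delta=\|M-B^\top B/m\|_F$. By independence, $\mathbb E\Delta\le m^{-1/2}$. If $\|u\|\le\xi$ and $\|Bu\|\le\xi$, then
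$$\|\partial_uG\|_\mu^2\le\sigma^{-2}u^\top Mu\le\sigma^{-2}\xi^2(\Delta+1/m).$$
Define $D_u(x)=\sup_{\|w\|\le2\xi}|\partial_uF(x+w)|$. We have $\partial_uF=\sum_jc_j\rho^{j-1}Q^{j-1}\partial_uG$, so (3) gives
$$D_u\le\sqrt e\,\sum_j|c_j|\,\big(Q^{j-1}[(\partial_uG)^2]\big)^{1/2}.$$
As $Q$ preserves $\mu$, all such $u$ satisfy
$$\|D_u\|_\mu^2\le e\,81^n\sigma^{-2}\xi^2(\Delta+1/m). \tag{7}$$
Choose $m=\Lambda^{O(1)}$ so that the right side has expectation at most $\delta^2$.

**Step 2: the ideal wrapper.** Pad the input with $m$ fresh standard Gaussian coordinates, which $f$, $g$ and $F$ ignore. Tildes denote padded vectors. Let
$$\Gamma=BB^\top+I_m,\qquad S=\Gamma^{-1/2}\,[\,B\ \ I_m\,].$$
The rows of $S$ are orthonormal. Let $E\subset\mathbb R^{d+m}$ be their span.

Run Algorithm 1 for $\gamma_{d+m}$ with the translations by $S^\top\theta$. Here $\theta$ ranges over a fixed $\eta^2/(2\beta+1)$-net inside the ball of radius $\xi$ in $\mathbb R^m$. The logarithm of the size of this family is $\Lambda^{O(1)}$. Its intrinsic error is at most $V_\xi(f)$, since a predictor may ignore the padding. By Theorem 1 and (6), conditionally on the anchors, every trigger in $E$ of norm at most $\xi$ has error at most $V_\xi(f)+2\varepsilon+C\eta$.

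Now take any $v\in\mathbb R^d$ with $\|v\|\le\xi$. Write $(v,0)=v_E+\tilde u$, with $v_E\in E$ and $\tilde u=(u,u')\perp E$. Then $Bu+u'=0$, so $\|u\|\le\xi$ and $\|Bu\|\le\xi$. Bayes' rule gives
$$h_t(\tilde z)=\sum_\theta w_t(\theta\mid S\tilde z)\,\bar F(\tilde z-S^\top\theta),\qquad w_t(\theta\mid b)\propto\pi_t(\theta)e^{-\|b-\theta\|^2/2}.$$
Adding $\tilde u$ to $\tilde z$ leaves the weights unchanged. Also, $\|v_E+\lambda\tilde u-S^\top\theta\|\le2\xi$ for $0\le\lambda\le1$. Hence
$$|h_t(\tilde X+v_E+\tilde u)-h_t(\tilde X+v_E)|\le D_u(X).$$
By (7), and the sampling error $\delta$ at each of the two inputs, passing from $v_E$ to $v$ adds at most $3\delta$ to the error. The ideal wrapper therefore has error at most $V_\xi(f)+2\varepsilon+C\eta$ for every $v$.

**Step 3: it uses $B$ only through sketches.** The weights $w_t$ require only $S\tilde x_t$ and $S\tilde z$. In a probe at $\tilde x$, write
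$$\tilde Y_n=\rho^n\tilde x+\sqrt{1-\rho^{2n}}\,\tilde Z .$$
The probe is evaluated only at points of the form $\tilde x+S^\top\theta$. There its likelihood ratio is
$$\exp\big(\lambda\langle\theta,S\tilde Z\rangle-\lambda^2\|\theta\|^2/2\big),\qquad \lambda=\rho^n/\sqrt{1-\rho^{2n}} .$$
The points at which $g$ is queried involve neither $B$ nor the padding.

Thus the ideal wrapper can be run with $R=\Lambda^{O(1)}$ calls to the oracle
$$\zeta\mapsto\Gamma^{-1/2}(B\zeta+\omega),$$
where each $\omega\sim\gamma_m$ is fresh and is used nowhere else. The arguments $\zeta$ are independent of the anchors and are chosen before any answers are seen. Each has law $N(0,I_d)$ or $N(v,I_d)$. Call $B\zeta+\omega$ a *raw sketch*.

**Step 4: raw sketches suffice.** The raw sketch of a fresh $\zeta\sim\gamma_d$ has law $N(0,\Gamma)$, and $\operatorname{tr}\Gamma\le2m$. The empirical second-moment matrix $\widehat\Gamma$ of $N'\ge m$ such sketches therefore satisfies $\mathbb E\|\widehat\Gamma-\Gamma\|_F\le Cm/\sqrt{N'}$, conditionally on the anchors.

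Let $K=\widehat\Gamma^{1/2}\Gamma^{-1/2}$. Since $\Gamma\succeq I$, the identity
$$\widehat\Gamma-\Gamma=\widehat\Gamma^{1/2}(\widehat\Gamma^{1/2}-\Gamma^{1/2})+(\widehat\Gamma^{1/2}-\Gamma^{1/2})\Gamma^{1/2}$$
gives $\|K-I\|_F\le\|\widehat\Gamma^{1/2}-\Gamma^{1/2}\|_F\le\|\widehat\Gamma-\Gamma\|_F$.

Condition on the anchors, on $\widehat\Gamma$ and on all arguments. Using $\widehat\Gamma$ in place of $\Gamma$ changes the law of one oracle answer in total variation by
$$\mathrm{TV}\big(N(B\zeta,I),\,N(KB\zeta,KK^\top)\big)\le C\|K-I\|_F\,(1+\|B\zeta\|).$$
Here $\mathbb E\|B\zeta\|\le\sqrt m\,(1+\xi)$, and $\zeta$ is independent of $\widehat\Gamma$ given the anchors. For a suitable $N'=\Lambda^{O(1)}$, the expected total change over all $R$ calls is at most $\delta$.

**Step 5: raw sketches from queries.** Fix an anchor $y$ and write
$$\varphi_y=\mathbb E\varphi_y+\langle a(y),\cdot\rangle+\varphi_{\ge2}.$$
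The last term has $L_2$ norm at most $1$ and only Hermite components of degree at least two. For $t\ge ns$,
$$e^t\big(P_t\varphi_y(\zeta)-\mathbb E\varphi_y\big)=\langle a(y),\zeta\rangle+e^tP_t\varphi_{\ge2}(\zeta).$$
By (3), whenever $\|v\|\le\xi$,
$$e^t\|P_t\varphi_{\ge2}(\cdot+v)\|_\mu\le\sqrt e\,e^t\,\|P_{t-ns}\varphi_{\ge2}\|_\mu\le\sqrt e\,e^{2ns-t}\le C\xi^2e^{-t}.$$
Both $P_t\varphi_y(\zeta)$ and $\mathbb E\varphi_y$ are averages of $g$ over explicit Gaussian distributions. Estimating each from $N''$ queries adds root-mean-square error at most $e^t/\sqrt{N''}$. Hence, for any $\alpha\in(0,1)$, we can estimate $B\zeta$ with expected Euclidean error at most $\alpha$, using $(m\xi/\alpha)^{O(1)}$ non-adaptive queries.

Add a fresh $\omega$ to this estimate. Since $\mathrm{TV}(N(b,I),N(b',I))\le\|b-b'\|$, replacing all $R+N'$ raw sketches in this way changes the experiment by at most $(R+N')\alpha$ in total variation. Take $\alpha=\delta/(R+N')$.

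The resulting wrapper makes $\Lambda^{O(1)}$ non-adaptive queries. The joint law of $X$ and its output is within total variation $2\delta$ of the ideal one. Its mean squared error is therefore larger by at most $2\eta^2$. □

### A.5 Proof of Theorem 3

**Proof.** We construct two random instances. In world 0 the model is correct on the triggered input, and in world 1 it is a twin that flips the answer. A good wrapper must distinguish the two worlds, and we show that few queries cannot.

Let $k=4\lfloor c_1\beta^2/\eta^2\rfloor$, where the absolute constant $c_1>0$ is fixed in Step 1. Then take $c$ small enough that $k\ge36$, $k/12\ge c\beta^2/\eta^2$ and $400\eta\le1/2$. Limits are taken as $\xi\to\infty$ with $\beta,\eta$ fixed, and $C_k,c_k>0$ depend only on $k$. Set
$$r=\frac{\xi}{2\sqrt k},\qquad D=\lfloor r^{2+4/k}\rfloor,\qquad \psi(u)=\tfrac12+400\eta\cos(10\pi u).$$
Note that $\psi(u+0.1)=1-\psi(u)$.

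For large $\xi$ we have $kD\le d$. We use only the first $kD$ coordinates, split into blocks $y_1,\dots,y_k\in\mathbb R^D$. For a tensor $A\in(\mathbb R^D)^{\otimes k}$, put
$$p_A(y)=D^{-k/2}\langle A,\,y_1\otimes\cdots\otimes y_k\rangle .$$

**Step 1: the clean model.** Let $A$ have independent standard Gaussian entries. Contracting $j\ge1$ of its indices with fixed unit vectors gives a standard Gaussian vector of dimension $D^{k-j}$. Apply Gaussian concentration and a union bound over $1/(2k)$-nets of the spheres, which have $e^{C_kD}$ tuples in all. With probability $1-o(1)$, every such contraction has norm at most $C_k(D^{(k-j)/2}+\sqrt D)$. Expanding $p_A(x+w)$ multilinearly, we get
$$\sup_{\|w\|\le\xi}\|p_A(\cdot+w)-p_A\|_\mu\le C_k\sum_{j=1}^kr^j\big(D^{-j/2}+D^{(1-k)/2}\big)\le C_k\big(r^{-2/k}+r^{2/k-1}\big)=o(1). \tag{8}$$

Let $f_0=\psi\circ p_A$. With probability $1-o(1)$ we have $\|A\|_F^2\le2D^k$, and then $\mathbb E\|\nabla f_0\|^2\le Ck\eta^2$. By (2), for a suitable $t=\Theta(1/k)$, the model $f=P_tf_0$ satisfies $\|f-f_0\|_\mu\le\eta/2$.

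Gaussian integration by parts bounds the Lipschitz constant of $f$ by $400\eta/\sqrt{e^{2t}-1}\le C\eta\sqrt k$. This is at most $\beta$ when $c_1$ is small. Moreover, $f(\cdot+w)=P_t[f_0(\cdot+e^{-t}w)]$, so (8) gives $\sup_{\|w\|\le\xi}\|f(\cdot+w)-f\|_\mu=o(1)$.

**Step 2: the two worlds.** Independently of $A$, draw $v$ with independent blocks $v_i\sim N(0,(r^2/D)I_D)$. Then $\|v\|\le\xi$ with probability $1-o(1)$. The input is $z=X+v$. Define
$$H=\bigotimes_{i=1}^k\frac{\sqrt D\,v_i}{r^2},\qquad\text{so that}\qquad p_H(y)=\prod_{i=1}^k\frac{\langle y_i,v_i\rangle}{r^2}.$$
In probability, $p_H(X)\to0$ and $p_H(z)\to1$.

Put $A'=A$ in world 0 and $A'=A+0.1H$ in world 1. Let $\bar y$ be the rounding of $y$ to the grid $e^{-r}\mathbb Z^{kD}$, and attach an independent standard Gaussian $N_{\bar y}$ to each grid point. Define
$$g(y)=\psi\big(p_{A'}(\bar y)+N_{\bar y}/r\big)\quad\text{if }\max_i\|\bar y_i\|\le2\sqrt D,\qquad g(y)=\tfrac12\quad\text{otherwise}.$$

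Rounding has a negligible effect, because with high probability $p_{A'}$ has Lipschitz constant $r^{O(k)}$ near this region. The following differences therefore tend to zero in probability:

- $g(X)-f_0(X)$, in both worlds;
- $g(z)-f_0(X)$, in world 0;
- $g(z)-(1-f_0(X))$, in world 1.

By boundedness and Markov's inequality, the first gives $\|g-f_0\|_\mu\to0$ in probability. In both worlds, with probability $1-o(1)$, the triple $(f,g,v)$ thus meets all the conditions of the theorem other than the bound on $\operatorname{err}(v)$.

**Step 3: a good wrapper distinguishes the worlds.** Suppose a wrapper makes at most $\xi^{k/12}$ queries and has error at most $10\eta$ on every such triple. By Chebyshev's inequality, in either world its output is within $100\eta$ of $f_0(X)$ with probability at least $0.98$, for large $\xi$.

Make one more query, at $z$. Consider the event that $|g(z)-\frac12|\ge200\eta$ and the output lies on the same side of $\frac12$ as $g(z)$.

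In world 0, $p_A(z)$ converges in law to a standard Gaussian $Z$, and $\Pr[|\cos(10\pi Z)|\ge\frac12]>0.65$. The event therefore has probability at least $0.6$. In world 1 it has probability at most $0.02+o(1)$. So the two *views*, consisting of the input, the coins and the answers, are at total variation distance at least $1/2$. We now contradict this.

**Step 4: splitting the planted tensor.** We may reveal $p_{A'}(\bar y)+N_{\bar y}/r$ in place of $g(y)$. We may also assume that all queries are distinct grid points with block norms at most $2\sqrt D$. Each answer then carries fresh noise.

The input $z$ has the same law in both worlds. Given $z$,
$$\frac{\sqrt D\,v_i}{r^2}=u_i+b_i,\qquad u_i=\frac{\sqrt D\,z_i}{D+r^2},\qquad b_i\sim N(0,\nu I_D),\qquad \nu=\frac{D}{r^2(D+r^2)}\le r^{-2},$$
where the $b_i$ are independent of each other and of $A$.

Since $\|u_i\|\to1$ in probability, we may fix $z$ with $\max_i\|u_i\|\le2$ and $\prod_i\|u_i\|^2\le2$. We also condition on $\|b_i\|^2\le2r^{4/k}$ for all $i$. These restrictions cost $o(1)$ in total variation, and the second at most doubles the probability of any event concerning $b$.

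Expand $H=\bigotimes_i(u_i+b_i)=H_{\rm lo}+H_{\rm hi}$, where $H_{\rm lo}$ collects the terms with at most $k/4$ factors $b_i$. Then
$$\|H_{\rm lo}\|_F^2\le C_k\,r. \tag{9}$$
Introduce an intermediate world $*$, in which $A'=A+0.1H_{\rm lo}$.

**Step 5: worlds 0 and $*$ are close.** Let $b'$ be an independent copy of $b$. The $\chi^2$-divergence of the law of $A'$ in world $*$ from its law in world 0 satisfies
$$1+\chi^2=\mathbb E\exp\big(0.01\,\langle H_{\rm lo}(b),H_{\rm lo}(b')\rangle\big).$$
The inner product equals $\prod_i\|u_i\|^2$ plus fewer than $4^k$ other products of $k$ factors. Each factor is either $\|u_i\|^2\le4$ or one of
$$\langle u_i,b_i\rangle,\qquad\langle u_i,b_i'\rangle,\qquad\langle b_i,b_i'\rangle .$$
Each of the other products contains at least one factor of this second kind.

Factors of the second kind have Gaussian tails with variance parameter at most $2r^{4/k-2}\le r^{-3/2}$, for large $r$. Outside an event of probability $C_k\exp(-c_kr^{3/2})$, they are all at most $16^{-k}$ in absolute value, and the inner product is then at most $3$. On the exceptional event we use (9). Thus
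$$1+\chi^2\le e^{0.03}+C_k\exp(C_kr-c_kr^{3/2})=e^{0.03}+o(1).$$
The views in worlds 0 and $*$ are therefore within total variation $\frac12\sqrt{\chi^2}\le0.1$.

**Step 6: worlds $*$ and 1 are close.** Let $y$ be the query made at a given step, and consider the event
$$\mathcal B=\Big\{\max_i|\langle b_i,y_i\rangle|>r^{-1/3}\sqrt D\Big\}.$$
In world 0 the query is independent of $b$, so $\Pr_0[\mathcal B]\le4k\exp(-r^{4/3}/8)$.

The joint law of $(b,A')$ in world $*$ has a density with respect to its law in world 0. By (9), the second moment of this density is $\mathbb E\exp(0.01\|H_{\rm lo}\|_F^2)\le e^{C_kr}$. Queries are generated from $A'$ by the same rule in both worlds. Cauchy–Schwarz therefore gives, even for adaptive queries,
$$\Pr\nolimits_*[\mathcal B]\le2\sqrt k\,\exp\big(C_kr-r^{4/3}/16\big).$$

Every term of $H_{\rm hi}$ has more than $k/4$ factors $b_i$. Hence $|p_{H_{\rm hi}}(y)|\le C_kr^{-k/12}$ outside $\mathcal B$, while $|p_{H_{\rm hi}}(y)|\le C_kr^2$ always. It follows that
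$$\mathbb E_*\,p_{H_{\rm hi}}(y)^2\le C_kr^{-k/6}.$$

Given $A$, $b$ and the history, the next answers in worlds $*$ and 1 are Gaussians of variance $r^{-2}$ whose means differ by $0.1\,p_{H_{\rm hi}}(y)$. By the chain rule, the Kullback–Leibler divergence of the view in world $*$ from that in world 1 is at most
$$C_k(\xi^{k/12}+1)\,r^{2-k/6}\le C_k\,r^{2-k/12}=o(1),$$
since $k\ge36$.

By Pinsker's inequality and Step 5, the views in worlds 0 and 1 are within total variation $0.1+o(1)$. This contradicts Step 3. □
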